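# Lower Bounds for Approximating the Width, Smallest Enclosing Cylinder, and Minimum-Width Annulus

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how the time to compute a $(1+\varepsilon)$-factor approximation must depend on $\varepsilon$, for $n$ points in a fixed dimension $d$. Our lower bounds assume that satisfiability of CNF formulas with $V$ variables and up to $2^{V/\log^3V}$ clauses, of any length, requires $2^{(1-o(1))V}$ time. Under this assumption, for every $d\ge5$, the width cannot be approximated in $O(n\log^{O(1)}(1/\varepsilon)+\varepsilon^{-c})$ time for any $c<(d-1)/2$. This matches the exponent of the algorithm of Arya, da Fonseca, and Mount. The same lower bound holds for the minimum-width annulus ($d\ge5$) and the smallest enclosing cylinder ($d\ge3$). For time bounds of the form $O(\varepsilon^{-c}n)$, a new algorithm and a lower bound under the same assumption show that the best exponent for the width is $d/2-\Theta(\sqrt d)$.

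**Keywords:** geometric optimization, approximation algorithms, conditional lower bounds, width, roundness

## 1 Introduction

This paper concerns the price of accuracy in three shape-fitting problems. The input is a set $P$ of $n$ points in $\mathbb R^d$, with $d$ constant, and we seek one of the following.

**Width:** the least distance between two parallel hyperplanes that have $P$ between them.

**Smallest enclosing cylinder:** the least $r$ such that all of $P$ is within distance $r$ of some line.

**Minimum-width annulus:** the infimum of the difference in radii of two concentric spheres that have $P$ between them.

We want the optimal value up to a factor $1+\varepsilon$. Write $E=1/\varepsilon$, and let $O^*$ suppress powers of $\log E$. Following Chan [4], an algorithm is a *linear-time approximation scheme (LTAS) of order $c$* if it takes $O^*(E^cn)$ time, and a *strong LTAS of order $c$* if it takes $O^*(n+E^c)$ time. Chan raised the question of the optimal orders and left lower bounds open.

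**Known Algorithms.** Duncan, Goodrich, and Ramos [9] gave an LTAS of order $(d-1)/2$ for the width. Chan [4] did the same for cylinders and gave strong LTASs for all three problems. Coresets led to improvements [1, 5]. For the related diameter problem, strong LTASs of order about $d/2$ were found in 2017 [2, 6]. Arya, da Fonseca, and Mount [3, Theorem 3] then showed that the width can be approximated in time

$$O\big(n\log E+E^{(d-1)/2+\delta}\big)\quad\text{for every constant }\delta>0. \tag{1}$$

Combining (1) with the exact $O(n^{\lceil d/2\rceil})$-time algorithm gives an LTAS of order $d/2-\Theta(1)$.

**Known Lower Bounds.** An $\varepsilon$-kernel may need $\Omega(E^{(d-1)/2})$ points (see [2]). This does not show that (1) is optimal: the output is a single number, and the first term already pays for reading the input. The width and cylinder problems are W[1]-hard with the dimension as parameter [10, 12], and exact diameter is conditionally hard in superconstant dimension [7, 14]. These results do not determine the exponent of $E$ in any given dimension.

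**New Results.** We use the following assumption. Logarithms are to base 2.

> **CNF-SAT hypothesis.** There is no $\delta>0$ such that satisfiability of CNF formulas with $V$ variables and at most $2^{V/\log^3V}$ clauses, of arbitrary length, can be decided in $O(2^{(1-\delta)V})$ time.

Assumptions of this kind appear in [13]. Ours is implied by the strong exponential time hypothesis [11], which concerns clauses of bounded length. The distinction matters, because a recently announced refutation of #ETH [17] would rule out the bounded-length hypothesis. We know of no algorithm that contradicts the version above.

**Theorem 1.1** *Assume the CNF-SAT hypothesis. Consider the width or minimum-width annulus with $d\ge5$, or the smallest enclosing cylinder with $d\ge3$. For every $\eta>0$ there is an $\alpha>0$ such that no $(1+\varepsilon)$-factor algorithm runs in time*
$$O\big(nE^\alpha+E^{(d-1)/2-\eta}\big).$$
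*In particular, there is no strong LTAS of order less than $(d-1)/2$.*

**Theorem 1.2** *Assume the CNF-SAT hypothesis. For $d\ge9$, the width and minimum-width annulus have no LTAS of order less than $d/2-\sqrt{2d}$. For $d\ge3$, the smallest enclosing cylinder has no LTAS of order less than $(d-2)/2$.*

For the width, a loss of order $\sqrt d$ in Theorem 1.2 cannot be avoided.

**Theorem 1.3** *Unconditionally, for every $d\ge2$, the width has an LTAS of order $d/2-\sqrt d/6$.*

Thus, under the hypothesis, the infimum of the orders of strong LTASs for the width is exactly $(d-1)/2$ in every dimension $d\ge5$. For LTASs it is $d/2-\Theta(\sqrt d)$. Theorem 1.3 improves on earlier bounds when $d$ is large. We prove no lower bound for the diameter, or for the width and annulus when $d\le4$.

| problem | LTAS, upper | LTAS, lower | strong LTAS, upper | strong LTAS, lower |
|---|---|---|---|---|
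| width, $d\ge5$ | $d/2-\sqrt d/6$ (new) | $d/2-\sqrt{2d}$ | $(d-1)/2+\delta$ [3] | $(d-1)/2$ |
| cylinder, $d\ge3$ | $(d-1)/2$ [4] | $(d-2)/2$ | $d-1$ [2, 4] | $(d-1)/2$ |
| annulus, $d\ge5$ | $O(d)$ [4] | $d/2-\sqrt{2d}$ | $O(d)$ [1] | $(d-1)/2$ |

Table 1: Bounds on the order. All lower bounds are proved here and assume the CNF-SAT hypothesis.

Upper bounds are for the real RAM. The reductions are deterministic and produce integer coordinates of $O(\log E)$ bits. The lower bounds therefore hold in whichever RAM model, deterministic or randomized, the hypothesis is assumed.

**Techniques.** We first turn satisfiability into the search for an integer that avoids given residue classes with small moduli. For cylinders, each forbidden class becomes a few thin slabs. For the width, an input point can only exclude a *ball* of directions, so we need a *lifting* in which balls simulate flats. The lifting wastes dimensions. To recover them, we apply it to small pieces of the search space and place the pieces on a full-dimensional *grid*. The algorithm of Theorem 1.3 adds pruning to the cones-and-linear-programming method of [9].

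Throughout, $D=d-1$.

## 2 Sieves

A *sieve* is a set of integer moduli $m\in[2,M]$, each with a set $F_m$ of forbidden residues. An integer $z$ *survives* if $z\bmod m\notin F_m$ for every modulus $m$. Given $N$, a *yes-instance* is a sieve with a survivor in $[0,N)$, and a *no-instance* is a sieve with no survivor in $\mathbb Z$.

The next lemma combines Schuler's clause shortening [15] with the Chinese-remainder encoding of Stockmeyer and Meyer [16].

**Lemma 2.1** *From a formula as in the CNF-SAT hypothesis we can compute, in $2^{o(V)}$ time, a list of $2^{o(V)}$ sieves with $N=2^{V+o(V)}$ and $M=2^{\Theta(V/\log V)}$. Each is a yes-instance or a no-instance. The formula is satisfiable if and only if one of them is a yes-instance.*

**Proof:** Let $k=\lceil V/\log^2V\rceil$. We may assume that no clause mentions a variable twice. While some clause has more than $k$ literals, choose $k$ of them and branch. In one branch, replace the clause by the disjunction of these literals. In the other, set all of them to false and simplify.

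Along any path, the first kind of step occurs at most once per clause, and the second at most $V/k\le\log^2V$ times. Hence there are at most $(2^{V/\log^3V}+V)^{\log^2V}=2^{O(V/\log V)}$ leaves. The formula is satisfiable exactly when some leaf formula is. Discard leaves with an empty clause.

Split the variables into $\lceil V/g\rceil$ groups of size at most $g=2\lceil\log V\rceil$. Give the groups distinct primes $p_i\in(2^g,2^{g+1})$; these exist for large $V$ by the prime number theorem. Put $N=\prod_ip_i=2^{V+O(V/\log V)}$. An integer $z$ encodes the assignment whose $i$-th group is read from the low-order bits of $z\bmod p_i$. Every assignment is encoded by some $z\in[0,N)$.

The value of a clause of a leaf formula depends only on $z$ modulo a product of at most $k$ of the primes. This product is at most $M=2^{k(g+1)}$. Forbid the residues that falsify the clause. $\square$

To contradict the hypothesis, it now suffices to tell yes-instances from no-instances in $O(N^{1-\delta})$ time for some constant $\delta>0$. From here on $N$ is large, and $X\lesssim Y$ means $X\le N^{o(1)}Y$. Note that $M\to\infty$ and $M\lesssim1$.

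Each reduction produces a point set whose optimum is at most a threshold (1 or 2) for a yes-instance, and exceeds it by a gap $\varepsilon_0=N^{-\Theta(1)}$ for a no-instance. Moving each point by at most $\varepsilon_0/100$ changes the optimum by at most $\varepsilon_0/50$. So we may round the coordinates to $O(\log N)$ bits and call the approximation algorithm with $\varepsilon=\varepsilon_0/10$. In each case, the construction time obeys the bound we state for the number of points.

## 3 Smallest Enclosing Cylinder

We start with the cylinder, where no lifting is needed. Let $D\ge2$, $B=\lceil N^{1/D}\rceil$, and $L=\sqrt DB$.

**Construction (Digits + Slabs).** A vector $x\in\mathbb Z^D$ represents the integer $\sum_jB^{j-1}x_j$. Modulo $m$, this integer equals $a_m\cdot x$, where the $j$-th entry of $a_m$ is $B^{j-1}\bmod m$. Note that $1\le\|a_m\|\le\sqrt DM$.

List the following hyperplanes of $\mathbb R^D$, each with a *thickness* $h$, keeping only those within distance $4L$ of the origin:

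1. $x_j=t$, where $t$ is a multiple of $h_1=1/(6DM)$ at distance at least $2h_1$ from $\mathbb Z$. The thickness is $h_1$.
2. $a_m\cdot x=t$, where $t$ is an integer with $t\bmod m\in F_m$. The thickness is $h_2=1/(2\sqrt DM)$.

There are $\lesssim B$ of them.

In a yes-instance, the digit vector of a survivor in $[0,N)$ has norm at most $L$. Its distance from every listed hyperplane is at least $2h$.

In a no-instance, every $x\in\mathbb R^D$ with $\|x\|\le3L$ is within $h/2$ of a listed hyperplane. Indeed, if no hyperplane of the first kind is that close, then every coordinate of $x$ is within $3h_1/2$ of an integer. So $x$ is within $h_2/2$ of an integer point, which lies on a hyperplane of the second kind.

Put $\lambda=1/(8L)$. For a listed hyperplane, written as $a\cdot x=t$ with $\|a\|=1$, define
$$\nu=\frac{(a,-\lambda t)}{\sqrt{1+\lambda^2t^2}},\qquad p=\frac{\nu}{\sqrt{1-\lambda^2h^2}}\in\mathbb R^d .$$
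Let $P$ consist of all these points $\pm p$, together with $\pm8e_d$.

**Lemma 3.1** *The optimal radius is at most $1$ for a yes-instance, and at least $1+\Omega(\lambda^2h_1^2)$ for a no-instance.*

**Proof:** Since $P=-P$, only axes through the origin need be considered. If the axis has unit direction $u$, the squared distance of $p$ from it is
$$\frac{1-(\nu\cdot u)^2}{1-\lambda^2h^2}. \tag{2}$$
Suppose $u$ is parallel to $(\lambda x,1)$ with $\|x\|\le4L$. Then $|\nu\cdot u|$ lies between $\frac45\lambda|a\cdot x-t|$ and $\lambda|a\cdot x-t|$.

For a yes-instance, take $x$ to be the digit vector above. Then (2) is at most 1, and $8e_d$ is within $8\lambda\|x\|\le1$ of the axis.

For a no-instance, take any $u$. If $8e_d$ is within distance 2 of the axis, then $u$ is parallel to some $(\lambda x,1)$ with $\|x\|\le3L$. Some listed hyperplane is within $h/2$ of $x$, and for it (2) is at least $1+\frac34\lambda^2h^2$. $\square$

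We have $n\lesssim B$ and $E\lesssim B^2$, whereas $N=\Theta(B^D)$. Either of the running times $O(nE^{1/4}+E^{D/2-\eta})$ and $O^*(nE^{(D-1)/2-\eta})$ would be $N^{1-\Omega(1)}$. This proves Theorems 1.1 and 1.2 for cylinders.

## 4 Width

We first restate the task as a covering problem in $\mathbb R^D$. By a *ball* we mean a function $\pi(w)=\|w-o\|^2-\rho$, with center $o$ and squared radius $\rho$. We allow $\rho\le0$. Given a family $\Pi$ of balls, a point $w$ is a *hole* if $\pi(w)\ge0$ for all $\pi\in\Pi$. It is *$\mu$-covered* if $\pi(w)\le-\mu$ for some $\pi\in\Pi$. Put $\kappa=4\sqrt D$.

Suppose that $0<\mu\le1\le R\le S$ and that $|\pi(0)|\le S^2$ for all $\pi\in\Pi$. For $0<\lambda\le1/(2S)$, set
$$\Lambda=\frac1{2\lambda R},\qquad \varepsilon_0=\frac{\lambda^2\mu}2,\qquad p_\pi=\frac{(2\lambda o,\ 1-\lambda^2\pi(0))}{1+\lambda^2\pi(0)}\in\mathbb R^d,$$
$$P=\{0,\pm\Lambda e_1,\dots,\pm\Lambda e_D\}\cup\{\pm p_\pi:\pi\in\Pi\}. \tag{3}$$

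**Lemma 4.1**

*(a) If there is a hole $w$ with $\|w\|\le R$ and $\pi(w)\le S^2$ for all $\pi$, then $P$ has width at most $2$.*

*(b) Suppose every $w$ with $\|w\|\le\kappa R$ is $\mu$-covered. Then each unit vector $u$ satisfies $\Lambda|u_j|\ge2$ for some $j\le D$, or $|p_\pi\cdot u|\ge1+\varepsilon_0$ for some $\pi$. Hence $P$ has width at least $2+2\varepsilon_0$.*

**Proof:** Use the stereographic parametrization $u(w)=(2\lambda w,\,1-\lambda^2\|w\|^2)/(1+\lambda^2\|w\|^2)$ of the unit sphere. Expanding gives
$$1-p_\pi\cdot u(w)=\frac{2\lambda^2\pi(w)}{(1+\lambda^2\pi(0))(1+\lambda^2\|w\|^2)}. \tag{4}$$
Note that $|\lambda^2\pi(0)|\le1/4$. In (a), the right side of (4) lies in $[0,2/3]$, and $\Lambda|u(w)_j|\le2\Lambda\lambda R=1$ for $j\le D$.

In (b), we may assume $u_d\ge0$, so that $u=u(w)$ with $\lambda\|w\|\le1$. If $\|w\|>\kappa R$, then some $|w_j|>4R$, and $\Lambda|u_j|\ge\Lambda\lambda|w_j|>2$. Otherwise, (4) is at most $-\frac45\lambda^2\mu$ for some $\pi$. $\square$

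We will twice use the following fact. If $v\in\mathbb R^s$ differs from its nearest integer vector by $e$, then
$$\min_{h\in(\mathbb Z+\frac12)^s}\|v-h\|^2-\frac s4\;=\;-\sum_i|e_i|(1-|e_i|)\;\in\;\Big[-\|e\|_1,\ -\tfrac12\|e\|_1\Big]. \tag{5}$$

**Construction 1 (Digits + Lifting).** Fix integer constants $K,r,q$ with
$$q\ge2,\qquad 1\le r\le K\le rq,\qquad D\ge K+2q-2,$$
and let $B=N^{\Theta(1)}$ be an integer. We search for a survivor with $K$ digits $\xi_0,\dots,\xi_{K-1}$ in base $B$. Treat the digits as real variables, and arrange them as a vector $x=(x_0,\dots,x_{r-1})$ of polynomials of degree less than $q$:
$$x_a(\tau)=\sum_{j\,:\,a+rj<K}\xi_{a+rj}\,\tau^j .$$
For $v\in\mathbb R^r$, write $[v]=\sum_{a=0}^{r-1}B^av_a$. Then $[x(B^r)]=\sum_i\xi_iB^i$.

For each modulus $m$, let $\tau_m=B^r\bmod(q!\,m)$. When the digits are integers, $x(\tau_m)$ determines the residue modulo $m$ of the number they represent. We would thus like to impose $\|x(\tau_m)-v\|^2\ge1$ for each forbidden $v$. This does not describe the complement of a ball. However, the quadratic parts of all these constraints are values of the single polynomial $\|x(\tau)\|^2$, and we can add variables to represent it.

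Let $\ell=D-K+1\ge2q-1$ and $T=\{0,\dots,\ell-1\}$. Write $\operatorname{avg}$ for the average over $\tau\in T$. Let $y$ range over the real polynomials of degree less than $\ell$ with $\operatorname{avg}y=0$. The pairs $w=(x,y)$ form a Euclidean space of dimension $K+\ell-1=D$ under the norm
$$\|w\|^2=\operatorname{avg}\big(\|x(\tau)\|^2+y(\tau)^2\big).$$
Identify it with $\mathbb R^D$ through a fixed orthonormal basis. Define
$$\Delta_w(\tau)=\|w\|^2+B^3y(\tau)-\|x(\tau)\|^2 .$$
This is a polynomial in $\tau$ of degree less than $\ell$, and
$$\operatorname{avg}\Delta_w=\operatorname{avg}y^2. \tag{6}$$
For fixed $\tau$, $v$, and $\beta$, the function
$$\pi_{\tau,v,\beta}(w)=\Delta_w(\tau)+\|x(\tau)-v\|^2-\beta=\|w\|^2+B^3y(\tau)-2v\cdot x(\tau)+\|v\|^2-\beta$$
is a ball, since it is $\|w\|^2$ plus an affine function of $w$.

Let $\Pi$ consist of the following balls, always with $\|v\|_\infty\le BM^q$:

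1. $\pi_{\tau,v,r/4}$ for $\tau\in T$ and $v\in(\mathbb Z+\frac12)^r$;
2. $\pi_{\tau_m,v,1}$ for each modulus $m$ and each $v\in\mathbb Z^r$ with $[v]\bmod m\in F_m$.

There are $\lesssim B^r$ of them.

**Lemma 4.2** *Let $\mu_0=M^{-\ell}$. There is an $R_0=\Theta(B)$ such that the following hold for every sieve with moduli at most $M$.*

*(a) If some $z\in[0,B^K)$ survives, there is a hole $w$ with $\|w\|\le R_0$ and $\pi(w)\lesssim B^2$ for all $\pi\in\Pi$.*

*(b) If no integer survives, every $w$ with $\|w\|\le\kappa R_0$ is $\mu_0$-covered.*

*(c) Every ball has $|\pi(0)|\lesssim B^2$, $\|o\|\lesssim B^3$, and $|\rho|\lesssim B^6$. Some ball has $\|o\|=\Omega(B^3)$.*

**Proof:** (a) Let the $\xi_i$ be the digits of $z$, and take
$$y(\tau)=\big(\|x(\tau)\|^2-\operatorname{avg}\|x\|^2\big)/B^3 .$$
This polynomial has average zero and degree at most $2q-2<\ell$. We have $\|w\|=O(B)$, and this bound defines $R_0$. The polynomial $\Delta_w$ is constant, and by (6) its value lies in $[0,1]$.

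For integer $\tau$, the vector $x(\tau)$ is integral. So the balls of the first kind are nonnegative at $w$. For a ball of the second kind, $[x(\tau_m)]\equiv z\pmod m$ is not forbidden. Thus $x(\tau_m)\ne v$ and $\|x(\tau_m)-v\|^2\ge1$. In both cases $\|x(\tau)-v\|\lesssim B$, which gives the upper bound.

(b) Suppose that $\|w\|\le\kappa R_0$ and $\pi(w)>-\mu_0$ for all $\pi\in\Pi$. For $\tau\in T$ we have $\|x(\tau)\|=O(B)$, so a half-integer vector nearest to $x(\tau)$ appears in a ball of the first kind. Let $e(\tau)$ be the difference between $x(\tau)$ and its nearest integer vector. By (5),
$$\Delta_w(\tau)>\tfrac12\|e(\tau)\|_1-\mu_0\qquad(\tau\in T). \tag{7}$$

We first show that $y$ is small. By (6), $\operatorname{avg}\Delta_w\le\|w\|^2=O(B^2)$. Together with (7), this gives $|\Delta_w|=O(B^2)$ on $T$. The definition of $\Delta_w$ now gives $B^3|y|=O(B^2)$ on $T$. Hence $\operatorname{avg}y^2=O(B^{-2})\le\mu_0$. A second application of (6) and (7) yields
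$$|\Delta_w(\tau)|=O(\mu_0),\qquad\|e(\tau)\|_1=O(\mu_0)\qquad(\tau\in T).$$

Let $\tilde x$ be the vector of polynomials of degree less than $q$ that takes the integer values $x(\tau)-e(\tau)$ at $\tau=0,\dots,q-1$. By Newton's interpolation formula, $\tilde x$ is integral at all integers, and $q!\,\tilde x$ has integer coefficients. It follows that $\tilde x(\tau_m)\equiv\tilde x(B^r)\pmod m$ for every modulus $m$. Since $\tau_m=O(M)$, Lagrange interpolation gives
$$\|x(\tau_m)-\tilde x(\tau_m)\|=O(\mu_0M^{q-1}),\qquad|\Delta_w(\tau_m)|=O(\mu_0M^{\ell-1}),\qquad\|\tilde x(\tau_m)\|=O(BM^{q-1}).$$

The integer $[\tilde x(B^r)]$ does not survive, so it is forbidden modulo some $m$. Then $\Pi$ contains the ball $\pi_{\tau_m,v,1}$ with $v=\tilde x(\tau_m)$. Its value at $w$ is $O(1/M)-1<-\mu_0$, a contradiction.

(c) We have $\pi(0)=\|v\|^2-\beta$ and $\rho=\|o\|^2-\pi(0)$. Also, $2\|o\|$ is the norm of the linear functional $w\mapsto B^3y(\tau)-2v\cdot x(\tau)$. This norm is $\lesssim B^3$ for $\tau=O(M)$, and it is $\Omega(B^3)$ for $\tau=0$. $\square$

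**Proof of Theorem 1.2 for the width:** Take
$$q=\lceil\sqrt{d/2}\,\rceil,\qquad K=d+1-2q,\qquad r=\lceil K/q\rceil,\qquad B=\lceil N^{1/K}\rceil.$$
Apply Lemma 4.1 with $\mu=\mu_0$, $R=R_0$, a suitable $S\lesssim B$, and $\lambda=1/(2S)$. Then $n\lesssim B^r$ and $E\lesssim B^2$. An LTAS of order $c$ decides the sieve in time $\lesssim B^{2c+r}$, so the hypothesis forces $2c\ge K-r$. Since $r\le d/q-1$,
$$K-r\ \ge\ d+2-2q-d/q\ \ge\ d-2\sqrt{2d}.\qquad\square$$

**Construction 2 (Construction 1 + Grid).** Construction 1 uses only $K$ of the $D$ dimensions to distinguish candidates. Against a strong LTAS we can afford many more points, as long as there are polynomially fewer than $N$. We therefore enumerate most of the digits of the survivor explicitly, on a grid that uses all $D$ dimensions.

Let $D\ge4$, and use Construction 1 with $K=q=2$ and $r=1$. Let $A,B=N^{\Theta(1)}$ be integers with $A^DB^2\ge N$, and put $R=\sqrt DA$. *Scaling* a ball by $\gamma$ replaces $\pi(w)$ with $\gamma^2\pi(w/\gamma)$. By Lemma 4.2(c), we can choose $\gamma$ with $B^{-3}\lesssim\gamma\le B^{-3}$ so that all scaled balls have $\|o\|\le1/8$ and $|\rho|\le1/64$. Set
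$$\sigma=\sqrt D\,\gamma R_0=o(1),\qquad\mu=\gamma^2\mu_0\gtrsim B^{-6}.$$

Assign the offsets $0,B^2,\dots,(A^D-1)B^2$ bijectively to the points of $\{0,\dots,A-1\}^D$, and offset 0 to all other points of $\mathbb Z^D$. Let $z_g$ be the offset of $g$. The family $\Pi'$ has two parts.

1. *Gadgets.* For each $g\in\mathbb Z^D$ with $\|g\|_\infty\le\kappa R+1$, apply Construction 1 to the sieve with forbidden sets $F_m-z_g$. Scale the resulting balls by $\gamma$ and translate them by $g$.
2. *Background.* For each $h\in(\mathbb Z+\frac12)^D$ with $\|h\|_\infty\le\kappa R+1$, take the ball $\|w-h\|^2-D/4+\sigma$.

There are $\lesssim A^DB$ balls, each with $\|o\|=O(A)$ and $|\rho|\le D/4$.

**Lemma 4.3** *For a yes-instance, $\Pi'$ has a hole of norm at most $R$. For a no-instance, every $w$ with $\|w\|\le\kappa R$ is $\mu$-covered.*

**Proof:** In a yes-instance, some survivor has the form $z_g+z$ with $g\in\{0,\dots,A-1\}^D$ and $0\le z<B^2$. The gadget at $g$ has a hole $w=g+e$ with $\|e\|\le\gamma R_0$. Then $\|w\|\le R$. Since $\|e\|_1\le\sigma$, the background balls are nonnegative at $w$ by (5). The balls of the other gadgets have centers at distance at least $7/8-o(1)$ from $w$, so they are nonnegative there as well.

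In a no-instance, write $w=g+e$ with $g$ a nearest integer point. If $\|e\|\le\kappa\gamma R_0$, the gadget at $g$ makes $w$ $\mu$-covered, by Lemma 4.2(b). Otherwise $\|e\|_1>4\sigma$. By (5), some background ball then has value at most $\sigma-2\sigma\le-\mu$ at $w$. $\square$

**Proof of Theorem 1.1 for the width:** We may assume $\eta\le D/2$. Put
$$\theta=\frac{\eta}{3D},\qquad A=\lceil N^{1/(D+2\theta)}\rceil,\qquad B=\lceil A^\theta\rceil,$$
so that $N\le A^DB^2=O(N)$. Apply Lemma 4.1 to $\Pi'$ with $S=O(A)$ and $\lambda=\sqrt\mu/(CA)$. Here the constant $C$ is large enough that $\lambda\le1/(2S)$ and
$$\Lambda^2\ge63D/\mu. \tag{8}$$
(Inequality (8) is needed only in Section 5.)

Then $\varepsilon_0=\Theta(\mu^2/A^2)$, so $E\lesssim A^2B^{12}$. Therefore
$$n\lesssim A^DB=O(N/B),\qquad E^{D/2-\eta}\lesssim A^{D-2\eta}B^{6D}=O(A^D)=O(N/B^2).$$
For a small enough constant $\alpha>0$ we also have $E^\alpha\le\sqrt B$. An algorithm with running time $O(nE^\alpha+E^{D/2-\eta})$ would decide the sieve in time $\lesssim N/\sqrt B=N^{1-\Omega(1)}$. $\square$

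**Algorithm (Cones + LP + Pruning).** We turn to Theorem 1.3. Now $P$ is an arbitrary input, with width $w^*$ attained in the unit direction $u^*$. For a unit vector $a$, let $f(a)$ be the value of the linear program
$$\begin{array}{ll}\text{minimize}& z-y\\ \text{subject to}& y\le p\cdot x\le z\quad(\forall p\in P)\\ & a\cdot x=1,\quad x\in\mathbb R^d,\ \ y,z\in\mathbb R.\end{array}$$
It can be solved in $O(n)$ time. An optimal solution has $\|x\|\ge1$ and gives a slab of width $f(a)/\|x\|$. Thus $f(a)\ge w^*\|x\|\ge w^*$. Conversely, if $a$ makes an angle of at most $\theta<\pi/2$ with $u^*$, then $f(a)\le w^*/\cos\theta$.

Divide the facets of $[-1,1]^d$ into cells of side $2^{-j}$. Each cell spans a *cone of level $j$*, whose *axis* is the unit vector toward the center of the cell. All directions in the cone are within angle $\theta_j=\sqrt d\,2^{-j}$ of the axis.

Begin with all cones of a constant level at which $\tan^2\theta_j\le1/4$ and $\theta_j<\pi/2$. At level $j$, evaluate $f$ on the axes of the current cones, and let $f_{\min}$ be the least value. If $f_{\min}=0$ or $1/\cos\theta_j\le1+\varepsilon$, return the corresponding slab. Otherwise, *keep* the cones whose axes satisfy $f(a)\le f_{\min}/\cos\theta_j$, and subdivide them to obtain the next level.

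A cone containing $u^*$ is always kept, because its axis has $f(a)\le w^*/\cos\theta_j\le f_{\min}/\cos\theta_j$. Hence $f_{\min}\le w^*/\cos\theta_j$ at every level, and the algorithm is correct.

For the running time, we show that a polytope with few vertices has few well-separated, nearly optimal directions. The packing step in Case 2 below is in the spirit of Dudley's polytope approximation [8].

**Lemma 4.4** *Let $Z\subset\mathbb R^d$ be a finite set whose convex hull contains the unit ball centered at the origin. Let $0<\varepsilon\le1/4$, and let $k\in[0,D]$ be an integer. The unit vectors $u$ with $\max_{z\in Z}z\cdot u\le1+\varepsilon$ can be covered by*
$$O\big(E^{D/2-k/4}+|Z|^kE^{D/4}\big)$$
*Euclidean balls of radius $2\sqrt\varepsilon$.*

**Proof:** It suffices to bound the size of a set $X$ of such vectors with pairwise distances greater than $2\sqrt\varepsilon$. Put $\zeta=\varepsilon^{1/4}$.

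Write $u\in X$ as a convex combination $\sum_{i=1}^{d+1}\lambda_iz_i$ of points of $Z$. We have $z_i\cdot u-1\le\varepsilon$ and $\sum_i\lambda_i(z_i\cdot u-1)=0$, so
$$\sum_i\lambda_i\,|z_i\cdot u-1|\le2\varepsilon. \tag{9}$$
Order the vectors $v_i=\lambda_iz_i$ greedily, so that each is as far as possible from the span of its predecessors. Let $t$ be the number of initial vectors for which this distance exceeds $\zeta$, and let $F=\operatorname{span}(v_1,\dots,v_t)$. Every $v_i$ is within $\zeta$ of $F$.

In the Gram–Schmidt basis, the matrix with rows $v_1,\dots,v_t$ is a unit triangular matrix with entries in $[-1,1]$, times a diagonal matrix with entries greater than $\zeta$. Its least singular value is therefore $\Omega(\zeta)$.

*Case 1: $t\le k$.* Let $u_0\in F$ be the unique vector with $z_i\cdot u_0=1$ for all $i\le t$. By (9), $|v_i\cdot(u-u_0)|\le2\varepsilon$ for $i\le t$. So the component of $u-u_0$ in $F$ has norm $O(\varepsilon/\zeta)$. Since $u=\sum_iv_i$, the component orthogonal to $F$ has norm at most $(d+1)\zeta$. Thus $\|u-u_0\|=O(\zeta)$.

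The vector $u_0$ depends only on $z_1,\dots,z_t$, so it has $O(|Z|^k)$ possible values. Each accounts for $O((\zeta/\sqrt\varepsilon)^D)=O(E^{D/4})$ members of $X$.

*Case 2: $t>k$.* Let
$$C_u=\{x\in\operatorname{conv}Z:\ x\cdot u\ge1-\varepsilon,\ \|x\|\le2\},$$
and let $G_u$ be its orthogonal projection onto $u^\perp$. Since $\operatorname{conv}Z$ contains the unit ball, $G_u$ contains the $D$-dimensional ball of radius $\sqrt\varepsilon$ about the origin.

For $s_i\in[-\frac12,\frac12]$, consider
$$x=u+\sum_is_i\lambda_i(z_i-u)=u+\sum_i\big(s_i+\tfrac12\big)\lambda_i(z_i-u).$$
The second expression shows that $x\in\operatorname{conv}Z$, and (9) gives $|x\cdot u-1|\le\varepsilon$. The projection of $x$ onto $u^\perp$ equals that of $\sum_is_iv_i$. If this projection has norm at most 1, then $x\in C_u$. The sums $\sum_is_iv_i$ include a ball of radius $\Omega(\zeta)$ about the origin in $F$. Hence $G_u$ also contains a ball of radius $\Omega(\zeta)$ about the origin in $F\cap u^\perp$, a space of dimension at least $k$. By convexity,
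$$\operatorname{vol}_D(G_u)=\Omega\big(\zeta^k\varepsilon^{(D-k)/2}\big)=\Omega\big(\varepsilon^{D/2-k/4}\big).$$

The set $W_u=\{x+su:x\in C_u,\ 1\le s\le2\}$ has volume at least $\operatorname{vol}_D(G_u)$ and lies within distance 4 of the origin. These sets are pairwise disjoint. Indeed, if $x+su=x'+s'u'$ for distinct $u,u'\in X$, then
$$(x-x')\cdot(u-u')=-\tfrac12(s+s')\|u-u'\|^2<-4\varepsilon,$$
whereas expanding the left side shows that it is at least $2(1-\varepsilon)-2(1+\varepsilon)=-4\varepsilon$. So Case 2 applies to $O(E^{D/2-k/4})$ members of $X$. $\square$

**Proof of Theorem 1.3:** If $w^*=0$, the algorithm stops at its first level. Otherwise, let $Z=(P-P)/w^*$ and $\varepsilon_j=\tan^2\theta_j$. The convex hull of $Z$ contains the unit ball. For a cone kept at level $j$, with axis $a$ and optimal solution $x$,
$$w^*\|x\|\le f(a)\le w^*/\cos^2\theta_j=(1+\varepsilon_j)w^*.$$
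So $u=x/\|x\|$ satisfies $\max_{z\in Z}z\cdot u\le1+\varepsilon_j$. Also $a\cdot u\ge1/(1+\varepsilon_j)$, so $a$ is within $O(\theta_j)$ of $u$.

Only $O(1)$ axes of level $j$ lie within $O(\theta_j)$ of any point. Lemma 4.4 therefore bounds the number of cones kept, and each has $O(1)$ children. Summing a geometric series over the levels, the running time is
$$O\Big(n\big(E^{D/2-k/4}+n^{2k}E^{D/4}\big)\Big)\qquad\text{for every integer }k\in[0,D]. \tag{10}$$

Let $k$ be the largest integer with $2k^2+k\le D$. If $n\le E^{k/4}$, then (10) is $O(nE^{D/2-k/4})$. If $n>E^{k/4}$, we run the algorithm of (1) instead, which takes $O(nE^{D/2-k/4+\delta})$ time. Finally, $k>\sqrt{D/2}-5/4$ and $\sqrt D\ge\sqrt d-1/2$. These give $D/2-k/4+\delta\le d/2-\sqrt d/6$ for $\delta=1/20$. $\square$

## 5 Minimum-Width Annulus

The point sets built for the width also serve for annuli. For a yes-instance, $P$ lies in a slab of width 2. Sending the center to infinity shows that the optimal annulus width is at most 2. It remains to check that a finite center cannot close the gap.

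**Lemma 5.1** *Let $P$ be the set (3) produced from a no-instance in the proof of Theorem 1.1 or Theorem 1.2 for the width. Every annulus containing $P$ has width at least $2+\varepsilon_0$.*

**Proof:** Consider an enclosing annulus of width $\omega\le3$ with center $tu$, where $t\ge0$ and $\|u\|=1$. Since $0\in P$, all points of $P$ are within $t+3$ of the center. Since $P=-P$, each $p\in P$ satisfies $t^2+\|p\|^2\le(t+3)^2$, that is,
$$t\ge(\|p\|^2-9)/6. \tag{11}$$
Moreover, if $p\cdot u\ge0$, then
$$\omega\ \ge\ \|tu+p\|-\|tu-p\|\ =\ \frac{4t\,(p\cdot u)}{\|tu+p\|+\|tu-p\|}\ \ge\ \frac{2t}{t+3}\,(p\cdot u). \tag{12}$$

*Case 1: $P$ comes from Construction 1.* Here $\lambda\gtrsim1/B$ and $\varepsilon_0\gtrsim B^{-2}$. By Lemma 4.2(c), some $p_\pi$ has norm $\gtrsim B^2$. So (11) gives $t\gtrsim B^4$, and $1/t=o(\varepsilon_0)$. By Lemma 4.1(b), some $p\in P$ has $p\cdot u\ge1+\varepsilon_0$. Now (12) gives $\omega\ge2+\varepsilon_0$.

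*Case 2: $P$ comes from Construction 2.* Apply (11) to $\Lambda e_1$ and use (8) to get $t\ge\Lambda^2/7\ge9D/\mu$. If $\Lambda|u_j|\ge2$ for some $j\le D$, then (12) gives $\omega>3$, contrary to our assumption. So by Lemma 4.1(b), some $p=\pm p_\pi$ has $a:=p\cdot u\ge1+\varepsilon_0$. Because $\rho\le D/4$,
$$\|p\|^2-1=\frac{4\lambda^2\rho}{(1+\lambda^2\pi(0))^2}\le2D\lambda^2 .$$
Thus $a\le2\le t/2$, and the component of $p$ orthogonal to $u$ has squared length at most $2D\lambda^2$. Consequently, $\|tu+p\|\ge t+a$ and $\|tu-p\|\le t-a+2D\lambda^2/t$. We conclude that
$$\omega\ \ge\ 2a-\frac{2D\lambda^2}{t}\ \ge\ 2+2\varepsilon_0-\frac29\lambda^2\mu\ \ge\ 2+\varepsilon_0.\qquad\square$$

The values of $n$ and $E$ are the same as for the width, so the time calculations of Section 4 apply unchanged. This completes the proofs of Theorems 1.1 and 1.2.
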